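# Linear feature learning is nearly optimal for classification in log-concave environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that binary linear classification tasks are generated by drawing the weight vector from a log-concave distribution and the inputs, independently, from an arbitrary distribution. If a learner that knows both distributions has error $\varepsilon$ on average over the sample sizes $0,\dots,m$, then one fixed kernel algorithm, preceded by a linear feature map, has error $O(\varepsilon\ln^2(1/\varepsilon)+1/m)$ with $m$ examples. The constant is dimension free. For bounded inputs a suitable map can be learned from the labelled data of past tasks. Among learners that know only the first two moments of the weight vector, the squared logarithm is optimal for adaptively chosen inputs, and a nearly logarithmic loss is unavoidable for independent inputs.

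## 1 Introduction

Two firms build classifiers for a stream of clients, each of whom brings a few labelled examples. The first firm practises linear feature learning. All it retains from earlier clients is a linear map, which it applies to the inputs before calling a fixed kernel algorithm. The second firm is unrestricted. It may have learned the distribution of its clients' problems exactly, and it can answer with the Bayes rule. How much better can the second firm do?

Maurer [17] gave dimension free guarantees for the first firm, and found conditions under which it beats a competitor who ignores the past. That leaves open whether a linear map is the right thing to retain. For classification there is reason to doubt it. The labels cut the space of weight vectors into cells, the Bayes rule uses the exact probabilities of these cells, and the inputs may probe any corner of the task distribution. We show that, if the task distribution is log-concave, all this information is worth at most a squared logarithm, measured against the averaged Bayes learning curve.

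Let $H$ be a separable Hilbert space. A task is a weight vector $w\in H$, drawn from a log-concave distribution with $\mathbb E\|w\|^2\le b$. Examples are Gaussian and Laplace distributions and uniform distributions on convex bodies. No symmetry or centering is assumed. Inputs $x$ are drawn independently of $w$ from any distribution on the unit ball, and are labelled

$$y=\operatorname{sign}z,\qquad z=\langle w,x\rangle+\xi .$$

The noise $\xi$ is independent, centered and log-concave, with variance $\sigma^2\ge0$. This covers noiseless half-spaces and the logistic and probit models. We assume $\Pr\{z=0\}=0$.

The *transfer risk* $R_m$ of an algorithm is its probability of error on a new task after $m$ labelled examples. Let $\varepsilon_j$ be the least value of $R_j$ over all algorithms, including those that know all the distributions above. No method of learning to learn can go below $\varepsilon_j$. Put

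$$\bar\varepsilon_m=\frac1{m+1}\sum_{j=0}^m\varepsilon_j,\qquad \psi(\varepsilon)=\varepsilon\Big(2+\ln\frac1\varepsilon\Big)^2 .$$

Our base algorithm fits an ellipsoid into the cone of weight vectors consistent with the sample, and predicts with its center. We write $\omega_{D,\lambda}$ for this algorithm run on the kernel matrix $\langle Dx_i,x_j\rangle+\lambda\delta_{ij}$, and $\Phi_{D,\lambda}$ for the cost of the ellipsoid (sections 2.2 and 2.3). Given samples $(\mathbf x^l,\mathbf y^l)$ of size $m+1$ from $n$ past tasks, the feature map $\hat D^{1/2}$ is chosen by

$$\hat D\in\arg\min_{D\succeq0,\ \|D\|_2\le b}\ \frac1n\sum_{l=1}^n\min\Big\{1,\frac{36\,\Phi_{D,\lambda}(\mathbf x^l,\mathbf y^l)}{m+1}\Big\},\tag{1}$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

**Theorem 1.** *There is a universal constant $C$ with the following property. In every environment as above, for $m\ge1$, $\lambda>0$, $\lambda\ge\sigma^2$ and $\delta\in(0,1)$, with probability at least $1-\delta$ in the past data,*

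$$R_m(\omega_{\hat D,\lambda})\le C\Big(\psi(\bar\varepsilon_m)+\frac1m+\tau_\lambda+\frac{bm}{\lambda\sqrt n}\Big)+\sqrt{\frac{2\ln(2/\delta)}n},$$

*where $\tau_\lambda=\mathbb E\min\{1,(\lambda-\sigma^2)/z^2\}$.*

If $\sigma>0$ is known, the choice $\lambda=\sigma^2$ gives $\tau_\lambda=0$. If $\sigma=0$, the choice $\lambda=n^{-1/3}$ gives $\tau_\lambda\to0$. In both cases only the first two terms remain as $n\to\infty$. This has two consequences.

1. *Linear feature learning attains every power law $m^{-\alpha}$ with $0<\alpha<1$, up to logarithms.* If any method has $R_m=O(m^{-\alpha})$, then $\bar\varepsilon_m=O(m^{-\alpha})$, and after enough clients the first firm has $R_m=O(m^{-\alpha}\ln^2m)$.
2. *A shared subspace is necessary.* The method in [17] rests on the belief that a low-dimensional subspace serves all tasks. In a log-concave environment this follows from learnability: some subspace of dimension at most $m$ has average approximation error at most $C(\psi(\bar\varepsilon_m)+1/m)$ (Corollary 1).

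The comparison concerns total errors, including the part caused by noise. It is also statistical. The base algorithm solves a convex program, but we claim no efficient algorithm for (1).

The principal result is Theorem 2, which also covers many classes and adaptively chosen inputs. Theorem 3 gives lower bounds. Both are stated in the next section. Section 3 collects auxiliary results. Sections 4, 5 and 6 prove Theorems 2, 1 and 3, and section 7 discusses earlier work. An appendix lists the notation.

## 2 Overview

### 2.1 Tasks and environments

A random vector $w\in H$ is log-concave if each of its finite-dimensional linear images has a log-concave density on the affine hull of its support. We assume $\mathbb E\|w\|^2<\infty$ and define the second moment operator $D_*$ by $\langle D_*x,x\rangle=\mathbb E\langle w,x\rangle^2$.

In a problem with $K\ge2$ classes, an input is a tuple $(x^1,\dots,x^K)\in H^K$. Its label $y$ is the index $c$ that maximizes $\langle w,x^c\rangle$, and we assume that ties have probability zero. A labelled example amounts to the statement that $\langle w,u\rangle>0$ for all $u$ in the set

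$$U=\{x^y-x^c:c\ne y\}.$$

A weight vector $v$ *errs* on the example if $\langle v,u\rangle\le0$ for some $u\in U$. Binary classification is the case of the pair $(x,0)$, where $U=\{yx\}$ with $y=\pm1$. Noise will be absorbed into $w$ in section 5.

Inputs are *independent* if they are iid and independent of $w$. They are *adaptive* if each is a function of the earlier labels and of a random seed independent of $w$. Independent inputs are a special case of adaptive ones.

### 2.2 The base algorithm

Let $U$ be a finite family of vectors contained in an open half-space $\{u:\langle v,u\rangle>0\}$ of a finite-dimensional Euclidean space. For a positive definite $A$ write $\|u\|_A=\langle Au,u\rangle^{1/2}$.

**Definition 1.** *A pair $(a,A)$ with $A\succ0$ is admissible for $U$ if $\langle a,u\rangle\ge\|u\|_A$ for all $u\in U$. Its cost is*

$$F(a,A)=\tfrac12\big(\|a\|^2+\operatorname{tr}(A-I)-\ln\det A\big).$$

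*We write $\Phi(U)$ for the least cost of an admissible pair, and $\omega(U)$ for the vector $a$ of the minimizing pair.*

Admissibility says that the ellipsoid with center $a$ and shape $A$ lies in the closed cone of consistent weight vectors. The cost is the relative entropy of $N(a,A)$ with respect to $N(0,I)$. The algorithm $\omega$ is a hard-constraint form of the Gaussian margin machine [10]. By Lemma 2 below, it needs only the inner products of the data.

### 2.3 Linear feature maps

For a positive semidefinite operator $D$ put $\omega_D(U)=D^{1/2}\omega(D^{1/2}U)$. This is $\omega$ with all training and test inputs passed through $D^{1/2}$.

For a binary sample and $\lambda>0$, we also apply Definition 1 to the vectors $y_i(D^{1/2}x_i,\sqrt\lambda\,e_i)$, where the $e_i$ are orthonormal vectors adjoined to $H$. The least cost is $\Phi_{D,\lambda}(\mathbf x,\mathbf y)$. The weight vector $\omega_{D,\lambda}(\mathbf x,\mathbf y)$ is $D^{1/2}$ applied to the $H$-component of the center.

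### 2.4 Comparison with arbitrary learners

Put

$$\psi_K(\varepsilon)=\varepsilon\Big(2+\ln\frac{K-1}\varepsilon\Big)^2,$$

so that $\psi_2=\psi$. These functions are increasing and concave on $[0,1]$.

**Theorem 2.** *There is a universal constant $C$ such that the following holds for every log-concave $w$ and every $K$-class problem as in section 2.1.*

*(i) Let $m$ adaptive inputs be presented one by one, each label being revealed after it has been predicted. If some learner makes $\varepsilon m$ mistakes in expectation, then $\omega_{D_*}$, retrained after each label, makes at most $9+Cm\,\psi_K(\varepsilon)$ mistakes in expectation.*

*(ii) For independent inputs,*

$$R_m(\omega_{D_*})\le\frac{36}{m+1}+C\,\psi_K(\bar\varepsilon_m).$$

Log-concavity cannot simply be dropped. Let $w$ be uniform on $\{\pm e_1,\dots,\pm e_k\}$ and let the inputs be uniform on the sphere. The halving algorithm makes at most $\log_2(2k)$ mistakes. But $D_*$ is a multiple of the identity, and orthogonally equivariant algorithms need order $k$ examples [18].

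The next result limits every learner that knows only the first two moments of $w$.

**Theorem 3.** *There are universal constants $c,C>0$ such that, for each row below and infinitely many $m$, there is a finite family of noiseless binary log-concave environments with the following properties. All members share the input mechanism and the mean and covariance of $w$. The middle column holds for every member. For every learner that is not told the member, the last column holds for some member.*

| Inputs | Member known | Member unknown |
|---|---|---|
| (i) adaptive | at most $2$ expected mistakes in $m$ rounds | at least $c\ln^2m$ expected mistakes |
| (ii) independent | $\bar\varepsilon_m\le C/m$ | $R_m\ge c\ln m/(m\ln\ln m)$ |
| (iii) independent | $\varepsilon_m\le Cm^{-11/20}$ | $R_m\ge cm^{-1/2}$ |

Row (i) matches Theorem 2 (i) up to a constant. Row (ii) rules out a constant factor for independent inputs, although it leaves a gap between $\ln/\ln\ln$ and $\ln^2$. Row (iii) shows that $\bar\varepsilon_m$ cannot be replaced by $\varepsilon_m$ in Theorem 2 (ii).

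### 2.5 Proof strategy

The cost $\Phi$ links the two firms. We first show that the errors of $\omega$ are bounded by a multiple of $\Phi$. This is a deterministic fact about ellipsoids (section 4.1).

To bound $\Phi$ we use the ellipsoid given by the moments of the true posterior. Its expected cost is controlled by the decrease of the log-determinant of the posterior covariance. A label that the Bayes rule predicts with error probability $\varepsilon$ lowers this log-determinant by at most $C\psi_K(\varepsilon)$ in expectation, in any dimension (section 4.2). The posterior stays log-concave, so these decrements can be added up (section 4.3).

## 3 Notation, definitions and auxiliary results

The letters $c,C$ denote positive universal constants that may change from line to line. For operators, $\|\cdot\|_2$ is the Hilbert–Schmidt norm and $\|\cdot\|_\infty$ the operator norm. A random vector is isotropic if it has mean zero and covariance $I$.

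### 3.1 Log-concave vectors

Log-concavity is preserved by affine maps, by independent products, and by conditioning on convex sets of positive probability. A nonnegative log-concave variable $Z$ has a log-concave survival function, so $\Pr\{Z>s+t\}\le\Pr\{Z>s\}\Pr\{Z>t\}$. Integrating over $s,t\ge0$ gives

$$\mathbb EZ^2\le2(\mathbb EZ)^2.\tag{2}$$

We use two deep results of convex geometry. The first is the Kannan–Lovász–Simonovits conjecture, recently proved in the preprints [6] and [4] and by Song and Zhang, building on [16]. The second is the slicing theorem of Klartag and Lehec [14], in its functional form.

**Theorem 4.** *Let $X$ be isotropic and log-concave in $\mathbb R^k$.*

*(i) $\operatorname{Var}f(X)\le C\,\mathbb E\|\nabla f(X)\|^2$ for all locally Lipschitz $f$.*

*(ii) The density of $X$ is at most $C^k$.*

The following consequence of a Poincaré inequality is standard (compare [1]).

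**Lemma 1.** *For $X$ as above, $r\ge2$, a unit vector $v$ and a symmetric matrix $M$,*

$$\|\langle v,X\rangle\|_{L^r}\le Cr,\qquad\|\langle MX,X\rangle-\operatorname{tr}M\|_{L^r}\le C\big(r\|M\|_2+r^2\|M\|_\infty\big).$$

*Proof.* Let $f$ be Lipschitz or quadratic, and let $g$ be $f$ minus a median of $f(X)$. Each of $g_+^{r/2}$ and $g_-^{r/2}$ vanishes with probability at least $1/2$, so its variance is at least half its second moment. Theorem 4 (i) gives $\mathbb E|g|^r\le Cr^2\,\mathbb E|g|^{r-2}\|\nabla f\|^2$. By Hölder's inequality,

$$\|f-\mathbb Ef\|_{L^r}\le2\|g\|_{L^r}\le Cr\|\nabla f\|_{L^r}.$$

This proves the first claim. For $f(x)=\|Mx\|$ it gives $\|MX\|_{L^r}\le\|M\|_2+Cr\|M\|_\infty$. Now apply it to $f(x)=\langle Mx,x\rangle$, whose gradient is $2Mx$. ∎

### 3.2 Optimality conditions

**Lemma 2.** *The minimizing pair $(a,A)$ in Definition 1 exists and is unique. There are $\alpha_u\ge0$, vanishing unless $\langle a,u\rangle=\|u\|_A$, such that for all pairs $(a',A')$*

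$$F(a,A)\le F(a',A')+\sum_{u\in U}\alpha_u\big(\|u\|_{A'}-\langle a',u\rangle\big),\tag{3}$$

*and*

$$\sum_{u\in U}\alpha_u\|u\|_A=\|a\|^2=\operatorname{tr}(I-A).\tag{4}$$

*The center $a$ lies in the span of $U$, and $A=I$ on the orthogonal complement of that span. In particular $\Phi(U)$ depends only on the Gram matrix of $U$, and not on the ambient space.*

*Proof.* In the variables $(a,A^{1/2})$ the cost is strictly convex with compact sublevel sets, and the constraints are convex. They hold strictly at $(tv,I)$ for large $t$. This gives existence, uniqueness, and Lagrange multipliers satisfying (3). Stationarity of the Lagrangian reads

$$a=\sum\alpha_uu,\qquad A^{-1}=I+\sum\alpha_u\frac{uu^T}{\|u\|_A}.$$

For (4), pair the first identity with $a$, and take the trace of $A$ times the second. The remaining claims follow from the two identities and orthogonal invariance. ∎

### 3.3 A uniform bound over feature maps

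Write $\mathbf G(\mathbf x)$ for the Gram matrix of $\mathbf x\in H^N$.

**Theorem 5** ([17], Theorem 8). *Let $f$ map labelled samples of size $N$ to $[0,1]$, with*

$$|f(\mathbf x,\mathbf y)-f(\mathbf x',\mathbf y)|\le\frac LN\|\mathbf G(\mathbf x)-\mathbf G(\mathbf x')\|_2$$

*for all $\mathbf x,\mathbf x',\mathbf y$. Draw $n$ iid samples with inputs in the unit ball. With probability at least $1-\delta$, all $D\succeq0$ with $\|D\|_2\le b$ satisfy*

$$\mathbb Ef(D^{1/2}\mathbf x,\mathbf y)\le\frac1n\sum_{l=1}^nf(D^{1/2}\mathbf x^l,\mathbf y^l)+\frac{\sqrt{2\pi}\,Lb}{\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

## 4 Proof of Theorem 2

### 4.1 Bounding the errors by the cost

If two admissible ellipsoids differ in width or in position, a cheaper one lies between them. This idea comes from the method of inscribed ellipsoids [19]. We need it for the cost $F$ in place of the volume.

**Lemma 3.** *Let $(a,A)$ and $(a',A')$ be admissible for $U$. Put $\bar a=(a+a')/2$ and $d=a'-a$, and let $\bar F$ be the mean of the two costs. There are $A_1,A_2\succ0$ such that $(\bar a,A_1)$ and $(\bar a,A_2)$ are admissible for $U$, and such that for every $x\neq0$, with $s=\|x\|_A$ and $s'=\|x\|_{A'}$,*

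$$\|x\|_{A_1}\le\frac{s+s'}2,\qquad F(\bar a,A_1)\le\bar F-\frac12\ln\frac{(s+s')^2}{4ss'},\tag{5}$$

$$\|x\|_{A_2}^2\le ss'+\frac{\langle d,x\rangle^2}4,\qquad F(\bar a,A_2)\le\bar F-\frac12\ln\Big(1+\frac{\langle d,x\rangle^2}{4ss'}\Big).\tag{6}$$

*Proof.* Write $A=TT^T$ and $A'=T\Lambda^2T^T$, with $\Lambda$ diagonal and positive. Put

$$A_1=T\Big(\frac{I+\Lambda}2\Big)^2T^T,\qquad J=T\Lambda T^T,\qquad A_2=J+\frac{dd^T}4 .$$

Both $A_1$ and $J$ are at most $(A+A')/2$, and $\ln\det J$ is the mean of $\ln\det A$ and $\ln\det A'$.

The first part of (5) is the triangle inequality, and it implies that $(\bar a,A_1)$ is admissible. With $g(t)=(1+t)^2/(4t)\ge1$ we have $\det A_1=\det J\prod_ig(\Lambda_{ii})$. The ratio $s'/s$ lies between the extreme diagonal entries of $\Lambda$, and $g$ is convex. Hence the product is at least $g(s'/s)$, which gives the second part of (5).

By Cauchy–Schwarz $\langle Jx,x\rangle\le ss'$, which is the first part of (6). For $u\in U$ it follows that

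$$\|u\|_{A_2}^2\le\langle a,u\rangle\langle a',u\rangle+\tfrac14\langle d,u\rangle^2=\langle\bar a,u\rangle^2,$$

so $(\bar a,A_2)$ is admissible. Finally, $\|\bar a\|^2+\|d\|^2/4$ is the mean of $\|a\|^2$ and $\|a'\|^2$, and

$$\frac{\det A_2}{\det J}=1+\frac{\langle J^{-1}d,d\rangle}4\ge1+\frac{\langle d,x\rangle^2}{4\langle Jx,x\rangle}.$$

This gives the second part of (6). ∎

**Theorem 6.** *Let $U_1,\dots,U_N$ be examples whose union $U$ lies in an open half-space.*

*(i) There are at most $9\Phi(U)$ indices $j$ such that $\omega(U_1\cup\dots\cup U_{j-1})$ errs on $U_j$.*

*(ii) There are at most $36\Phi(U)$ indices $j$ such that $\omega(\bigcup_{i\ne j}U_i)$ errs on $U_j$.*

*Proof.* (i) Let $(a,A)$ and $(a',A')$ be optimal before and after $U_j$ is added. Suppose that $\langle a,x\rangle\le0$ for some $x\in U_j$. Then $\langle d,x\rangle\ge s'$. Apply Lemma 3 to the first $j-1$ examples, using (5) if $s'\le s/2$ and (6) otherwise. In either case we obtain an admissible pair of cost at most $\bar F-\frac12\ln\frac98$. This cost is at least $F(a,A)$, so

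$$F(a',A')-F(a,A)\ge\ln\tfrac98>\tfrac19 .$$

The optimal cost starts at zero and never decreases, which proves (i).

(ii) Let $(a,A)$ be optimal for $U$, with multipliers $\alpha_u$, repeated vectors being counted separately. Let $(a^\circ,A^\circ)$ be optimal without $U_j$, and suppose that $a^\circ$ errs on $U_j$. Write $A=TT^T$ and $A^\circ=T\Lambda^2T^T$, and consider the path

$$a_t=(1-t)a+ta^\circ,\qquad A_t=T\big((1-t)I+t\Lambda\big)^2T^T,\qquad0\le t\le1 .$$

The cost and all the norms $\|u\|_{A_t}$ are convex in $t$. So the path is admissible for the examples other than $U_j$, and its cost never exceeds $F(a,A)$.

Stop at the first $t$ for which some $x\in U_j$ satisfies $\|x\|_{A_t}=2\|x\|_A$ or $\langle a_t,x\rangle=0$. Call the resulting pair $(a',A')$. Apply Lemma 3 to $(a,A)$ and $(a',A')$, using (5) in the first case and (6) in the second. In the second case $\langle d,x\rangle^2\ge s^2$ and $s'\le2s$. Either way we obtain a pair $(\bar a,A'')$, admissible for the examples other than $U_j$, with

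$$F(\bar a,A'')\le F(a,A)-\tfrac12\ln\tfrac98\le F(a,A)-\tfrac1{18}.$$

Now take any $u\in U_j$ with $\alpha_u>0$. Put $\beta=\|u\|_A=\langle a,u\rangle$ and $\beta'=\langle a',u\rangle$. By the stopping rule, $\beta'\ge0$ and $\|u\|_{A'}\le2\beta$. Hence $\|u\|_{A''}^2$ is at most $9\beta^2/4$ in the first case, and at most $2\beta^2+(\beta'-\beta)^2/4$ in the second. Both are at most $(3\beta+\beta')^2/4$, so

$$\|u\|_{A''}-\langle\bar a,u\rangle\le\frac{3\beta+\beta'}2-\frac{\beta+\beta'}2=\|u\|_A .$$

Inserting $(\bar a,A'')$ into (3) gives $\sum_{u\in U_j}\alpha_u\|u\|_A\ge1/18$. By (4), at most $18\|a\|^2\le36\Phi(U)$ indices have this property. ∎

### 4.2 The effect of one label on the covariance

**Lemma 4.** *Let $X$ be isotropic and log-concave in $\mathbb R^k$. Let $a$ and $A$ be its mean and covariance conditional on an event $E$ of probability $p>0$. Then*

*(i) $pF(a,A)\le C\psi(p)$,*

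*(ii) $pF(a,A)\le C(1-p)$.*

*Proof.* (i) Put $r=2+\ln(1/p)$. By Hölder's inequality $|\mathbb E[f\mid E]|\le p^{-1/r}\|f\|_{L^r}\le e\|f\|_{L^r}$. Lemma 1 therefore gives $\|a\|\le Cr$. After absorbing the term $\langle Ma,a\rangle$, it also gives

$$\operatorname{tr}M(A-I)\le C\big(r\|M\|_2+r^2\|M\|_\infty\big)$$

for all symmetric $M$.

Let $t_i$ be the eigenvalues of $A$, and put $Q=\sum_i\min\{(t_i-1)^2,|t_i-1|\}$. Obtain $M$ from $A-I$ by truncating its eigenvalues to $[-1,1]$. Then $\operatorname{tr}M(A-I)=Q$, $\|M\|_2^2\le Q$ and $\|M\|_\infty\le1$. Thus $Q\le C(r\sqrt Q+r^2)$, and so $Q\le Cr^2$. Since

$$t-1-\ln t\le\min\{(t-1)^2,|t-1|\}\qquad\text{for }t\ge\tfrac12,\tag{7}$$

the eigenvalues $t_i\ge1/2$ contribute at most $Cr^2$ to $F(a,A)$.

The number $\ell$ of remaining eigenvalues is at most $4Q$. If $\ell>0$, project $X$ onto the span of their eigenvectors. By Theorem 4 (ii), the conditional density of this projection is at most $C^\ell/p$. Its entropy is therefore at least $-C\ell-\ln(1/p)$. The entropy is also at most that of a Gaussian with the same covariance, namely $\frac12\sum_{t_i<1/2}\ln(2\pi et_i)$. Hence

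$$\sum_{t_i<1/2}\ln\frac1{t_i}\le C\ell+2\ln\frac1p\le Cr^2 .$$

Altogether $F(a,A)\le Cr^2$, which is (i).

(ii) Put $q=1-p$. If $q\le1/2$, every centered $f$ satisfies

$$|\mathbb E[f\mid E]|=|\mathbb Ef1_{E^c}|/p\le2\sqrt q\,\|f\|_{L^2}.$$

By Lemma 1, $\|a\|\le C\sqrt q$ and $\|A-I\|_2\le C\sqrt q$. If $q$ is below a small universal constant, all $t_i\ge1/2$, and (7) gives $F(a,A)\le Cq$. For larger $q$ the claim follows from (i), because $\psi\le4$. ∎

In the next lemma, determinants are taken on the linear space parallel to the affine hull of the support.

**Lemma 5.** *Let $X$ be a finite-dimensional log-concave vector with covariance $A$. Consider a partition into at most $K$ events, with probabilities $p_c>0$ and conditional covariances $A_c$. Put $\varepsilon=1-\max_cp_c$. Then*

$$\ln\det A-\sum_cp_c\ln\det A_c\le C\,\psi_K(\varepsilon).$$

*Proof.* The left side is affinely invariant, so we may take $X$ isotropic in $\mathbb R^k$. Let $a_c$ be the conditional means. Since $\sum p_c(\|a_c\|^2+\operatorname{tr}A_c)=k$, the left side equals $2\sum p_cF(a_c,A_c)$. By Lemma 4 (ii), the most likely event contributes at most $C\varepsilon$. By Lemma 4 (i) and concavity, the others contribute at most $C(K-1)\psi(\varepsilon/(K-1))=C\psi_K(\varepsilon)$. ∎

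### 4.3 Bounding the cost by the errors of any learner

**Theorem 7.** *Let $W\in\mathbb R^k$ be log-concave with $\mathbb EWW^T=I$. Let it label $N$ inputs without ties, each input being a deterministic function of the earlier labels. Put*

$$\eta_j=1-\max_c\Pr\{y_j=c\mid y_1,\dots,y_{j-1}\}.$$

*Let $a$ and $S$ be the mean and the second moment matrix of $W$ given all $N$ labels. Then $(\sqrt2\,a,S)$ is admissible for the $N$ examples, and*

$$\mathbb EF(\sqrt2\,a,S)\le1+C\sum_{j=1}^N\mathbb E\psi_K(\eta_j).$$

*Proof.* Each history of labels confines $W$ to a convex cone. Every posterior is therefore log-concave, with the same affine hull as the prior. In particular $S\succ0$. If $u$ belongs to one of the examples, then $\langle W,u\rangle$ is nonnegative and log-concave under the final posterior. Admissibility now follows from (2).

Let $A_j$ be the posterior covariance after $j$ labels, and let $a_0=\mathbb EW$, so that $A_0=I-a_0a_0^T$. With determinants as in Lemma 5, put $\Delta=\ln\det A_0-\mathbb E\ln\det A_N$. Applying that lemma to each posterior gives

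$$\Delta\le C\sum_j\mathbb E\psi_K(\eta_j).$$

Since $\mathbb ES=I$,

$$\mathbb EF(\sqrt2\,a,S)=\mathbb E\|a\|^2-\tfrac12\mathbb E\ln\det S .$$

For the first term, use $0\preceq\mathbb EA_N\preceq A_0\preceq I$ and $1-t\le-\ln t$. Taking traces on the range of $A_0$,

$$\mathbb E\|a\|^2=\|a_0\|^2+\operatorname{tr}(A_0-\mathbb EA_N)\le1+\mathbb E\operatorname{tr}(I-A_0^{-1}A_N)\le1+\Delta .$$

For the second term we claim $-\mathbb E\ln\det S\le\Delta$. If $A_0$ is nonsingular, then

$$\frac{\det A_N}{\det S}=1-\langle S^{-1}a,a\rangle=\min_v\mathbb E\big[(1-\langle v,W\rangle)^2\mid y_1,\dots,y_N\big].$$

The choice $v=a_0$ shows that this has expectation at most $1-\|a_0\|^2=\det A_0$. Jensen's inequality gives the claim. If $A_0$ is singular, then $\|a_0\|=1$ and $\langle W,a_0\rangle=1$ almost surely. In this case $A_0=I$ on $a_0^\perp$, and $\det S$ equals the determinant of $A_N$ on $a_0^\perp$, so the claim holds with equality.

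The expected cost is therefore at most $1+\frac32\Delta$. ∎

*Proof of Theorem 2.* Consider $N$ adaptive inputs and condition on the seed. Only finitely many vectors can then occur in the inputs. Let $V$ be their span. Define a random vector $W\in D_*^{1/2}V$ by

$$\langle W,D_*^{1/2}x\rangle=\langle w,x\rangle,\qquad x\in V .$$

This is well defined, because $D_*^{1/2}x=0$ implies $\langle w,x\rangle=0$ almost surely. The vector $W$ is log-concave, has second moment $I$, and gives the original labels to the mapped inputs. So Theorem 7 applies.

Given the seed and the earlier labels, every learner errs in round $j$ with probability at least $\eta_j$. Suppose some learner makes $\varepsilon N$ mistakes in expectation. Averaging over the seed, and using that $\psi_K$ is concave and increasing, we obtain

$$\mathbb E\,\Phi\big(D_*^{1/2}(U_1\cup\dots\cup U_N)\big)\le\mathbb EF(\sqrt2\,a,S)\le1+CN\psi_K(\varepsilon).\tag{8}$$

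Part (i) follows from Theorem 6 (i) with $N=m$.

For (ii) take $N=m+1$ and the Bayes learner, for which $\varepsilon=\bar\varepsilon_m$. The examples are exchangeable, so the expected number of leave-one-out errors is $NR_m(\omega_{D_*})$. Apply Theorem 6 (ii). ∎

## 5 Learning the feature map

We return to the setting of the introduction. Labels do not in general determine $D_*$, but it is enough to find a map of comparable expected cost. Put $N=m+1$ and

$$f(\mathbf x,\mathbf y)=\min\{1,36\,\Phi_{I,\lambda}(\mathbf x,\mathbf y)/N\}.$$

The objective in (1) is the empirical mean of $f(D^{1/2}\mathbf x,\mathbf y)$.

**Proposition 1.** *Under the assumptions of Theorem 1:*

*(i) $R_m(\omega_{D,\lambda})\le\mathbb Ef(D^{1/2}\mathbf x,\mathbf y)$ for every $D\succeq0$.*

*(ii) $f$ satisfies the hypothesis of Theorem 5 with $L=36N/\lambda$.*

*(iii) $\mathbb Ef(D_*^{1/2}\mathbf x,\mathbf y)\le C(\psi(\bar\varepsilon_m)+1/m+\tau_\lambda)$.*

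*Proof.* (i) The augmented inputs are linearly independent, so Theorem 6 applies to every labelling. The center computed without example $j$ has no component along $e_j$. Its prediction on that example is therefore the prediction of $\omega_{D,\lambda}$. Now use Theorem 6 (ii) and exchangeability.

(ii) Let $v_1,\dots,v_N$ be the augmented inputs, with Gram matrix $G=\mathbf G(\mathbf x)+\lambda I$. Describe a pair $(a,A)$ on their span by $\mu_i=\langle a,v_i\rangle$ and $\Sigma_{ij}=\langle Av_i,v_j\rangle$. Admissibility becomes $y_i\mu_i\ge\sqrt{\Sigma_{ii}}$, which does not involve $G$. The cost becomes

$$\tfrac12\big(\operatorname{tr}G^{-1}(\Sigma+\mu\mu^T)-N+\ln\det G-\ln\det\Sigma\big).$$

By (4), the trace equals $N$ at the optimum.

Let $G'=\mathbf G(\mathbf x')+\lambda I$ and $t=\|G-G'\|_\infty/\lambda$. Then $G'\preceq(1+t)G$ and $G'^{-1}\preceq(1+t)G^{-1}$. If we keep the optimal $(\mu,\Sigma)$ and replace $G$ by $G'$, the cost grows by at most $\frac12(tN+N\ln(1+t))\le tN$. The same holds with the roles reversed, which proves (ii).

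(iii) Regard $(w,\xi_1,\dots,\xi_N)$ as the weight vector and $(x_j,e_j)$ as the $j$-th input. This is a noiseless log-concave problem with second moment operator $D_*\oplus\sigma^2I$. Its mapped inputs $v_j$ have Gram matrix $\mathbf G(D_*^{1/2}\mathbf x)+\sigma^2I$. As in (8), the pair $(\sqrt2\,a,S)$ has expected cost at most $1+CN\psi(\bar\varepsilon_m)$, and

$$\beta_j:=y_j\langle\sqrt2\,a,v_j\rangle=\sqrt2\,\mathbb E\big[|z_j|\mid\mathbf x,\mathbf y\big]\ge\|v_j\|_S .$$

Put $\kappa=\sqrt{\lambda-\sigma^2}$, and give each $v_j$ one further private coordinate of size $\kappa$. The Gram matrix is now the one that defines $\Phi_{D_*,\lambda}$. Extend $S$ by the identity, and extend the center by the coordinates $y_jc_j$, where $c_j=\min\{1,\kappa/(2\beta_j)\}$. The extended pair is admissible, because $(\beta_j+\kappa c_j)^2\ge\beta_j^2+\kappa^2$. Its cost has grown by $\frac12\sum c_j^2$.

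By Markov's inequality, $|z_j|\le2\beta_j$ with conditional probability at least $1/2$. Hence $\mathbb Ec_j^2\le2\tau_\lambda$, and

$$\mathbb E\Phi_{D_*,\lambda}\le1+CN\psi(\bar\varepsilon_m)+N\tau_\lambda .\qquad∎$$

*Proof of Theorem 1.* The objective in (1) is continuous and depends only on the compression of $D$ to the span of the data, so the minimum is attained. Since $\|D_*\|_2\le\mathbb E\|w\|^2\le b$, the empirical objective at $\hat D$ is at most that at $D_*$.

Use Theorem 5 for $\hat D$ and Hoeffding's inequality for $D_*$, each with confidence parameter $\delta/2$. With Proposition 1 (i) and (ii) this gives

$$R_m(\omega_{\hat D,\lambda})\le\mathbb Ef(D_*^{1/2}\mathbf x,\mathbf y)+\frac{36\sqrt{2\pi}\,Nb}{\lambda\sqrt n}+\sqrt{\frac{2\ln(2/\delta)}n}.$$

Proposition 1 (iii) completes the proof. ∎

**Corollary 1.** *In every environment as in Theorem 1, and for every $m\ge1$, there is a subspace $V\subseteq H$ of dimension at most $m$ with*

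$$\mathbb E_w\inf_{v\in V}\Pr\{y\langle v,x\rangle\le0\mid w\}\le C\big(\psi(\bar\varepsilon_m)+1/m\big).$$

*Proof.* Choose $\lambda>\sigma^2$ with $\tau_\lambda\le1/m$. By Lemma 2, the output of $\omega_{D_*,\lambda}$ lies in the span of $D_*x_1,\dots,D_*x_m$. This random subspace is independent of $w$, and by Proposition 1 it satisfies the bound on average. Hence some realization satisfies it. ∎

## 6 Lower bounds

We prove Theorem 3. In each construction $w$ consists of a constant coordinate $1$ and a number of independent log-concave blocks. An input can then ask for the sign of any affine function of a block, and inputs may be rescaled to lie in the unit ball. The family is indexed by hidden signs $\theta$. We draw these uniformly and bound the average performance of a learner from below.

### 6.1 Adaptive inputs

Let $\theta\in\{-1,1\}^k$ and $v=\theta/\sqrt k$. Let $X_1,X_2$ be standard exponential variables and let $u$ be uniform on $[-\sqrt3,\sqrt3]^k$, all independent. A block is $(h,\zeta)\in\mathbb R\times\mathbb R^k$, where

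$$h=\frac{X_1-X_2}{\sqrt2},\qquad g=\frac{X_1+X_2-2}{\sqrt2},\qquad\zeta=u+(g-\langle v,u\rangle)v .$$

It is log-concave and isotropic for every $\theta$. The event $h>5\sqrt k$ has probability $p=\frac12e^{-5\sqrt{2k}}$. On this event $g>5\sqrt k-\sqrt2$, so

$$\theta_i\zeta_i\ge5-\sqrt2-2\sqrt3>0\qquad\text{for all }i .$$

Take $B=\lceil1/p\rceil$ blocks with the same $\theta$, and put $m=B+k$. First ask, for each block, whether $h>5\sqrt k$. If some answer is positive, ask for the signs of $\zeta_1,\dots,\zeta_k$ in the first such block. Otherwise ask $k$ times for the sign of the constant coordinate.

A learner that knows $\theta$ predicts negative answers in the first phase and makes no mistake in the second. Its expected number of mistakes is $Bp\le2$.

The first $B$ answers are independent of $\theta$, and with probability at least $1-1/e$ the last $k$ answers are $\theta_1,\dots,\theta_k$. A learner that does not know $\theta$ therefore makes at least $(1-1/e)k/2$ mistakes on average. Since $\ln m\le C\sqrt k$, this proves (i).

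### 6.2 Independent inputs

Let $k\ge16$, and let $(h,q)$ be uniform on the convex body

$$\{(h,q)\in\mathbb R\times\mathbb R^k:\ 0\le q_i\le1-|h|\text{ for all }i\}.$$

Then $r=1-|h|$ has distribution function $t^{k+1}$ on $[0,1]$, and given $h$ the $q_i$ are independent and uniform on $[0,r]$. Thus $\mathbb Eq_i\ge1/3$. The covariance of $q$ has the eigenvalue $\mathbb Er^2/12$ on the orthogonal complement of $(1,\dots,1)$. Along $(1,\dots,1)$ its eigenvalue is larger by the factor $\rho=1+3k/(k+2)^2\le11/8$.

Put $q_i'=q_i-(1-\rho^{-1/2})\bar q$, where $\bar q$ is the average of the $q_i$. These variables are uncorrelated, satisfy $|q_i'|\le r$, and have a common mean $\beta\ge1/4$. A block is $(h,\zeta)$, with

$$\zeta_i=\theta_i(1-q_i'/\beta).$$

It is log-concave and centered, with a diagonal covariance that does not depend on $\theta$. Also $|\zeta_i-\theta_i|\le4r$.

The $k$ inputs of the block ask for the signs of $g+\zeta_i$, where $g=k^2(h-1)+k$. With $p=\frac12k^{-(k+1)}$,

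$$\Pr\{g\ge t\}=p(1-t/k)^{k+1}\qquad\text{for }|t|\le5 .$$

So $\Pr\{g\ge-5\}\le Cp$, and on $[-5,5]$ the density of $g$ lies between $cp$ and $Cp$.

If $g<-5$, all $k$ labels are negative. Otherwise $r\le2/k$, and hence $|\zeta_i-\theta_i|\le8/k$. Unless $g$ is within $8/k$ of $\pm1$, the labels then follow one of three patterns: all negative, equal to $\theta$, or all positive. The exception has probability at most $Cp/k$.

Take $B=1/p$ blocks with independent hidden signs. Put $m=Bk$, and draw inputs uniformly from the $m$ possibilities.

A learner that knows the signs repeats any label it has seen. For a new input it uses the first of the three patterns, if any, that is consistent with the labels seen in that block. In one block it makes no mistake if $g<-5$, at most two mistakes outside the exception, and never more than $k$. Its expected total is at most $B\cdot Cp=C$, so $\bar\varepsilon_m\le C/m$.

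For a learner that does not know the signs, the test input is absent from the sample with probability $(1-1/m)^m\ge1/4$. Independently, its block has $|g|<1/2$ with probability at least $cp$. On these two events its label is a hidden sign that is independent of the sample. Hence $R_m\ge cp=ck/m$ on average. Since $m=2k^{k+2}$, this proves (ii).

### 6.3 The averaging cannot be removed

Let $u_{i,+1},u_{i,-1}$, for $i\le k$, be standard normal variables and let $X$ be standard exponential, all independent. A block is $(u,\zeta)$, where

$$T=\frac12\sum_iu_{i,\theta_i}^2-\frac k2,\qquad\zeta=T+X .$$

Its density is proportional to $\exp(-\zeta-\frac12\sum_iu_{i,-\theta_i}^2)$ on the convex set $\{\zeta\ge T\}$, so it is log-concave. Its mean and covariance do not depend on $\theta$.

Each block has one *rare* input, which asks for the sign of $\zeta$. It also has $n_0=2k(2k^3+1)$ *frequent* inputs, which compare a coordinate of $u$ with a multiple of $k^{-2}$ in $[-k,k]$. Take $B=2kn_0$ blocks with independent hidden signs, and put $m=B^2$, which is of order $k^{10}$. Give each rare input probability $1/m$. The frequent inputs share the remaining probability equally, so each receives at least $k/m$.

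Consider the block of the test input. Except with probability at most $n_0e^{-k}+4ke^{-k^2/2}$, all its frequent inputs occur in the sample and all coordinates of $u$ lie in $[-k,k]$. A learner that knows $\theta$ then knows $T$ to within $1$. It can err only on the rare input, and only if $|T|\le1+X$. The density of $T$ is at most $C/\sqrt k$, so for large $k$

$$\varepsilon_m\le\frac C{B\sqrt k}\le Cm^{-11/20}.$$

With probability at least $1/(4B)$, the test input is rare and absent from the sample. Write $\zeta=P+Q$ for its block, with

$$P=\tfrac14\|u\|^2-\tfrac k2+X,\qquad Q=\tfrac14\sum_i\theta_i(u_{i,+1}^2-u_{i,-1}^2).$$

Replacing $\theta$ by $-\theta$ in this block leaves the sample unchanged and reverses $Q$. A learner that does not know $\theta$ therefore has conditional error probability at least $\frac12\Pr\{|Q|>|P|\}$. By the central limit theorem, $(P,Q)/\sqrt k$ converges to a pair of independent centered normal variables with equal variances, so this lower bound tends to $1/4$. Hence $R_m\ge c/B=cm^{-1/2}$ for large $k$, which proves (iii). ∎

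## 7 Related work

### 7.1 Bounds for learning to learn

The notion of an environment is due to Baxter [5]. The bounds of [5], [17] and [18] control the risk within a given family of representations. Aliakbarpour et al. [2] do the same for half-spaces over a shared subspace, with very few examples per task in the realizable case. Rates under an assumed shared subspace are given in [20] and, in sharp form and including classification with Gaussian inputs, in [8]. These results take the family of representations, or the subspace model, as given. Theorem 1 compares linear feature maps with all learners, and Corollary 1 derives the subspace. The passage from past to future tasks in section 5 uses the kernel stability bound of [17] unchanged.

For regression with a Gaussian task distribution, suitably weighted ridge regression is itself the Bayes rule, and Konobeev, Kuzborskij and Szepesvári [15] analyse its optimality in meta-learning. Yang, Hanneke and Carbonell [21] learn the entire prior over a VC class, within a totally bounded family of priors. Theorem 2 shows that, for log-concave priors and up to its logarithmic factor, the second moment is enough.

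### 7.2 Learning curves and log-concave priors

Haussler, Kearns and Schapire [13] related Bayes learning curves and cumulative mistakes to the information in the labels, and studied incorrect priors. The usual bound on the price of an incorrect prior is its relative entropy. Between a log-concave distribution and the matching Gaussian this is at most of the order of the dimension, by Bobkov and Madiman [7] together with [14]. That order is attained, so the resulting bound is vacuous when the dimension exceeds $m$. Lemma 5 charges each label according to its Bayes error instead.

Lower bounds on the squared estimation error under log-concave priors appear in [3] and, for isotropic priors in Gaussian noise, in the work of Guan [12]. Following the posterior covariance through a sequence of observations is the idea of Eldan's stochastic localization [11]. Here the observations are labels of arbitrary inputs. The geometric facts in Theorem 4 are used as black boxes, and our universal constants depend on theirs.

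### 7.3 Ellipsoids as classifiers

The convex program of section 2.2 belongs to confidence-weighted learning [9] and to Gaussian margin machines [10], where it is analysed by PAC-Bayesian methods. Tarasov, Khachiyan and Erlikh [19] showed that a cut through the center of the largest inscribed ellipsoid reduces the maximal inscribed volume by a constant factor. Theorem 6 (i) carries their argument over to the cost $F$, which remains meaningful in infinite dimension. Theorem 6 (ii) is a leave-one-out counterpart.

## References

1. S. Aida, D. Stroock, Moment estimates derived from Poincaré and logarithmic Sobolev inequalities, *Mathematical Research Letters* 1, 1994.
2. M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman, Metalearning with very few samples per task, *COLT*, 2024.
3. E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade, A family of Bayesian Cramér-Rao bounds, and consequences for log-concave priors, arXiv:1902.08582, 2019.
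4. K. Balasubramanian, S. Kasiviswanathan, A dimension-free bound on the Poincaré constant of isotropic log-concave measures, arXiv:2610.07728, 2026.
5. J. Baxter, A model of inductive bias learning, *Journal of Artificial Intelligence Research* 12, 2000.
6. P. Bizeul, B. Klartag, J. Lehec, Presenting a proof of the Kannan-Lovász-Simonovits conjecture, arXiv:2610.05474, 2026.
7. S. Bobkov, M. Madiman, The entropy per coordinate of a random vector is highly constrained under convexity conditions, *IEEE Transactions on Information Theory* 57, 2011.
8. T. Cai, A. Chakraborty, S. Kpotufe, The geometry of multitask learning: sharp rates for shared subspace estimation, arXiv:2610.40713, 2026.
9. K. Crammer, M. Dredze, F. Pereira, Exact convex confidence-weighted learning, *NIPS*, 2008.
10. K. Crammer, M. Mohri, F. Pereira, Gaussian margin machines, *AISTATS*, 2009.
11. R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geometric and Functional Analysis* 23, 2013.
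12. Q. Guan, A note on Bourgain's slicing problem, arXiv:2412.09075, 2024.
13. D. Haussler, M. Kearns, R. Schapire, Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension, *Machine Learning* 14, 1994.
14. B. Klartag, J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, *Geometric and Functional Analysis* 35, 2025.
15. M. Konobeev, I. Kuzborskij, C. Szepesvári, A distribution-dependent analysis of meta-learning, *ICML*, 2021.
16. B. Letwin, The KLS constant is $O(\log^{1/4}n)$, arXiv:2607.24164, 2026.
17. A. Maurer, Transfer bounds for linear feature learning, *Machine Learning* 75, 2009.
18. A. Maurer, M. Pontil, B. Romera-Paredes, The benefit of multitask representation learning, *Journal of Machine Learning Research* 17, 2016.
19. S. Tarasov, L. Khachiyan, I. Erlikh, The method of inscribed ellipsoids, *Soviet Mathematics Doklady* 37, 1988.
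20. N. Tripuraneni, C. Jin, M. Jordan, Provable meta-learning of linear representations, *ICML*, 2021.
21. L. Yang, S. Hanneke, J. Carbonell, A theory of transfer learning with applications to active learning, *Machine Learning* 90, 2013.

## Appendix: Table of notation

| Notation | Meaning | Section |
|---|---|---|
| $m$, $n$ | examples of the new task, number of past tasks | 1 |
| $R_m$ | transfer risk with $m$ examples | 1 |
| $\varepsilon_j$, $\bar\varepsilon_m$ | Bayes learning curve and its average | 1 |
| $\sigma^2$, $\lambda$ | noise variance, constant added to the kernel diagonal | 1 |
| $\tau_\lambda$ | price of taking $\lambda>\sigma^2$ | 1 |
| $D_*$ | second moment operator of the weight vector | 2.1 |
| $K$ | number of classes | 2.1 |
| $U$, $U_j$ | constraint vectors of a sample, of one example | 2.1 |
| $F(a,A)$ | cost of an ellipsoid | 2.2 |
| $\Phi$, $\omega$ | least admissible cost, and the corresponding center | 2.2 |
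| $\omega_D$, $\omega_{D,\lambda}$, $\Phi_{D,\lambda}$ | versions using the feature map $D^{1/2}$ | 2.3 |
| $\psi_K$, $\psi=\psi_2$ | $\psi_K(\varepsilon)=\varepsilon\,(2+\ln((K-1)/\varepsilon))^2$ | 2.4 |
| $\mathbf G(\mathbf x)$ | Gram matrix | 3.3 |
| $\eta_j$ | conditional Bayes error in round $j$ | 4.3 |
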